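# Differential Zero Knowledge Is Statistical Zero Knowledge, at a Polynomial Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Talwar proposed weakening zero knowledge so that real and simulated views need only be $(\varepsilon,\delta)$-close in the sense of differential privacy, and asked what this relaxation can buy elsewhere in cryptography. We answer the question for interactive proofs.

For every constant $\varepsilon$, negligible $\delta$, and constant gap between completeness and soundness, every problem with a differentially zero-knowledge proof is in SZK. The protocol may have private coins and polynomially many rounds, and the result extends to Rényi differential privacy. Relative to oracles, the theorem is tight in two senses. A constant $\varepsilon$ can save any prescribed polynomial factor in running time, and every efficiently computable $\varepsilon(n)\to\infty$ admits proofs for problems outside SZK.

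## 1 Introduction

A statistical zero-knowledge proof has a simulator that reproduces the probability of every event up to a negligible error. A *differentially* zero-knowledge (DZK) proof allows the simulator to be off by a factor $e^\varepsilon$ in either direction. Talwar [Tal22] introduced this notion to check the norm of a secret-shared vector cheaply, and suggested that it might make other cryptographic protocols more efficient.

We study this suggestion in the original setting of zero knowledge, with one efficient verifier, a public instance and an efficient simulator. Can more statements be proved if a constant privacy loss is tolerated? Can the same statements be proved faster?

Classical arguments settle the first question when the soundness error $s$ is small enough in terms of $\varepsilon$. They do not cover, say, $\varepsilon=10$ and error $1/3$. Repetition does not reach the easy regime, because it scales $\varepsilon$ and $\ln(1/s)$ together.

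Our main result, Theorem 8.1, is that **DZK with any constant $\varepsilon$ and any constant gap equals SZK**. The privacy loss can be removed, and the errors made negligible, at polynomial cost and without computational assumptions. Theorem 9.1 shows that the relaxation is nevertheless useful. Relative to oracles, the degree of this polynomial must grow with $\varepsilon$, and the equality fails however slowly $\varepsilon(n)$ tends to infinity.

The proof of the main result has three steps. First, we look for a bounded reweighting of the simulator's output that resembles a real execution with high acceptance probability. This is a convex problem, and gradient descent solves it in a constant number of iterations. Second, we replace the whole descent by a fixed polynomial in nested conditional expectations. Its degree is independent of the number of rounds, because the privacy guarantee gives the gradients exponential tails. Third, we express nested conditional expectations as signed sums of entropies of samplable distributions. Such sums can be compared with a threshold in SZK.

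Some questions remain. We have not determined how fast the degree grows with $\varepsilon$. Our results also do not address computational variants of DZK, or communication costs in the multi-verifier model of [Tal22].

## 2 Related Work

Beimel, Nissim and Omri [BNO08] and Backes et al. [BKMR15] used differential privacy as a security notion for protocols. The DZK norm check of [Tal22] was made exact in PINE [ROCT23]. These works do not characterize what DZK can prove.

The simulation-based prover in Section 5 is due to Fortnow [For89] and Aiello and Håstad [AH91]. Its analysis through relative entropy follows [PT02, GV99]. Knowledge complexity [GP99] is a related, one-sided relaxation of zero knowledge. Petrank and Tardos [PT02] placed logarithmic knowledge complexity with negligible error in $\mathrm{AM}\cap\mathrm{coAM}$. Recent work derives one-way functions from zero knowledge with large additive errors [CHKT26, CLV26].

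The closest results we know concern provers that send few bits [GVW02]. Building on [BDRV19], Hu and Liu [HL26] proved that one-bit provers with any constant gap, and even gap $1/O(\log n)$, stay within SZK. A prover that sends a constant number of bits can be made DZK for free (Lemma 3.4), so the constant-gap case is a special case of our theorem. The idea of extracting moments of a posterior from signed sums of entropies is theirs, and it supplies the base case of Theorem 7.1.

We also borrow several general techniques: polynomial approximation of clipping from dense model theorems [RTTV08], isolation by hashing [VV86], gradual revelation through noise [GShV05], and lower bounds from moment-matched priors, as in [WY16]. Constant-depth recursion against a protocol with many rounds appears in [BHT18].

## 3 Definitions

Let $(P,V)$ be an interactive proof for a promise problem, with a polynomial-time verifier and an input $x$ of length $n$.

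**Definition 3.1 (Completeness and soundness).** The protocol has completeness $c$ if $P$ convinces $V$ with probability at least $c$ on Yes instances. It has soundness $s$ if no prover convinces $V$ with probability above $s$ on No instances.

Write $R\approx_{(\varepsilon,\delta)}S$ if $R(E)\le e^\varepsilon S(E)+\delta$ and $S(E)\le e^\varepsilon R(E)+\delta$ for every event $E$. Throughout, $R$ is the law of the verifier's view, consisting of the messages and its coins. The law $S$ is the output distribution of a probabilistic polynomial-time simulator on input $x$.

**Definition 3.2 (Differential zero knowledge).** The protocol is $(\varepsilon,\delta)$-DZK if some simulator achieves $R\approx_{(\varepsilon,\delta)}S$ on all Yes instances.

Our upper bound needs only the following weaker condition.

**Definition 3.3 (Bounded privacy loss).** The protocol has bounded privacy loss if there are a simulator, a constant $B\ge1$ and a negligible $\delta(n)$ such that, on Yes instances,
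$$R\approx_{(t,\;Be^{-t/B}+\delta)}S\qquad\text{for all }t\ge0 .$$

An $(\varepsilon,\delta)$-DZK protocol with constant $\varepsilon$ and negligible $\delta$ satisfies this with $B=\varepsilon+3$. By Markov's inequality, so does a protocol whose Rényi divergences of some fixed order greater than one are bounded in both directions, with a suitable $B$.

**Attack models.** Soundness holds against unbounded provers. We assume privacy only against the honest verifier, which makes the upper bound stronger. SZK is the class obtained with $\varepsilon=0$, negligible $\delta$, $c=2/3$ and $s=1/3$. It is unchanged if we require negligible errors and security against malicious verifiers [Oka00, GSV98].

**Lemma 3.4.** Suppose the prover sends $b$ bits in total. Modify it to send uniformly random bits throughout with probability $\zeta$. The resulting protocol is $(b+\ln(1/\zeta),0)$-DZK, even against malicious verifiers, and loses at most $\zeta$ in completeness.

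*Proof.* Simulate the prover by uniform bits. For every view, the ratio of the real to the simulated probability lies in $[\zeta,2^b]$. ∎

## 4 Preliminaries

Entropy is measured in nats. A *sampler* is a randomized circuit that may draw uniform integers from ranges given in binary. We measure its size $m$ so that outputs have at most $m$ bits and each possible outcome has probability at least $2^{-m}$. Implementing a sampler with fair coins changes its entropy by an exponentially small amount.

Call a real function $F$ *entropy-computable* if, given $x$ and $1^N$, one can find in polynomial time samplers $C_j$ and polynomially bounded rationals $b_j$ with
$$\Big|F(x)-b_0-\sum_j b_jH(C_j)\Big|\le 1/N .$$

We use the theorem of Goldreich and Vadhan [GV99] that Entropy Difference is in SZK. This is the problem of deciding which of two sampling circuits has larger entropy, given that the entropies differ by at least one bit.

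**Proposition 4.1.** Let $F_1,\dots,F_r$ be a constant number of entropy-computable functions, and let $a_j<a_j'$ be constants. Suppose Yes instances have $F_j\le a_j$ for all $j$, and No instances have $F_j\ge a_j'$ for some $j$. Then the problem is in SZK.

*Proof.* Approximate $F_j-(a_j+a_j')/2$ to within $(a_j'-a_j)/4$. Multiply by a large polynomial, round the coefficients to integers, and round the constant term to a multiple of $\ln2$. Entropy adds over independent copies, so this gives an instance of Entropy Difference. Run the $r$ protocols in sequence and accept if all accept. On a No instance, at least one of them is run on a No instance. ∎

Fix a finite probability space, a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_M$, and a set $I\subseteq[M]$. For a random variable $Z$, write $Z_i=\mathbb E[Z\mid\mathcal F_i]$ and $\Delta Z_i=Z_i-Z_{i-1}$. Define
$$\Phi_f(Z)=\sum_{i\in I}\big(f(Z_i)-f(Z_{i-1})\big),$$
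and write $\Phi_k$ when $f(z)=z^k$.

We use the following inequalities of Doob and Burkholder, for $p\ge2$ [Bur73, Bur84].

- The maximal function $\max_i|Z_i|$ and the square function $(\sum_i(\Delta Z_i)^2)^{1/2}$ have $L^p$ norm at most $C_p\|Z\|_p$.
- A martingale starting at zero has $L^p$ norm at most $C_p$ times that of its square function.
- If each $v_i\in[-1,1]$ is $\mathcal F_{i-1}$-measurable, then $\|\sum_i v_i\Delta Z_i\|_p\le2p\|Z\|_p$.

**Lemma 4.2.** For $p\ge2$, the following hold with constants independent of the space, $M$ and $I$.

(a) If $D$ takes values in $[1/\Lambda,\Lambda]$ and $f$ is $C^2$ on this interval, then $\|\Phi_f(D)\|_p\le C_\Lambda\, p\,(\|f'\|_\infty+\|f''\|_\infty)$.

(b) $\|\Phi_k(Z)-\Phi_k(Z')\|_p\le C_{k,p}(\|Z\|_{kp}+\|Z'\|_{kp})^{k-1}\|Z-Z'\|_{kp}$.

*Proof.* (a) By Taylor's theorem, $\Phi_f(D)$ differs from $\sum_{i\in I}f'(D_{i-1})\Delta D_i$ by at most $\|f''\|_\infty\sum_i(\Delta D_i)^2$. Also
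$$\sum_i(\Delta D_i)^2=D_M^2-D_0^2-2\sum_iD_{i-1}\Delta D_i .$$
Apply the third inequality above twice.

(b) Factoring $z^k-z'^k$, it suffices to prove that for any variables $Z^1,\dots,Z^k$,
$$\Big\|\sum_{i\in I}\Big(\prod_jZ^j_i-\prod_jZ^j_{i-1}\Big)\Big\|_p\le C_{k,p}\prod_j\|Z^j\|_{kp}.$$
Expand using $Z_i^j=Z_{i-1}^j+\Delta Z_i^j$. A piece with one increment is a martingale, whose square function is at most one square function times $k-1$ maximal functions. A piece with two or more increments is bounded pointwise by a product of square functions and maximal functions. Hölder's inequality finishes the proof. ∎

Finally, $e^{-|z|}$ is an admissible weight in Bernstein's approximation problem (see [Lub07, Section 1]). Rescaling gives the following.

**Theorem 4.3.** For every bounded continuous $f:\mathbb R\to\mathbb R$ and all $a,\xi>0$, some polynomial $Q$ satisfies $|f(z)-Q(z)|\le\xi e^{a|z|}$ for all $z$.

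## 5 Warm-up: Recognizing Real Executions

Fix a protocol with constants $s<c$, which we may take to be rational, and put $g=(c-s)/2$. Pad the messages to fixed lengths, and let the verifier send its $\ell$ coins at the end. A view is then a string $X\in\{\pm1\}^M$, where $n\le M\le\mathrm{poly}(n)$. Let $I$ be the set of the verifier's positions, and let $A(X)\in\{0,1\}$ indicate acceptance.

A view is *valid* if the verifier's messages agree with its coins and the prover's messages. We make the simulator replace invalid outputs by a fixed valid view. This post-processing preserves closeness to $R$.

An *execution* is the law of the view when $V$ interacts with some prover $Q$. It gives a valid view the probability
$$2^{-\ell}\prod_{i\notin I}Q(X_i\mid X_{<i}).\tag{1}$$
Mixtures of executions are executions. For any law $\mu$ on valid views, define
$$L_\mu=\ell\ln2+\sum_{i\in I}\ln\mu(X_i\mid X_{<i}),\qquad 
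\mathrm{sc}(\mu)=\mathbb E_\mu\Big[L_\mu+g\Big(\frac{c+s}2-A\Big)\Big].$$
Let $\mu^\sharp$ be the execution in which the prover samples each bit from $\mu(\cdot\mid X_{<i})$, acting arbitrarily on histories of probability zero.

**Lemma 5.1.**

(a) $L_\mu=\ln(\mu/\mu^\sharp)$ on the support of $\mu$.

(b) $\mathbb E_\mu L_\mu\le \mathrm{KL}(\mu\|R')$ for every execution $R'$.

(c) On a No instance, $\mathrm{sc}(\mu)\ge g^2/2$.

*Proof.* Part (a) follows from (1). By the chain rule, $\mathrm{KL}(\mu\|R')-\mathbb E_\mu L_\mu$ is a sum of conditional divergences at the prover's positions, which gives (b). For (c), let $d=\mathrm{KL}(\mu\|\mu^\sharp)$. Soundness and Pinsker's inequality give $\mathbb E_\mu A\le s+\sqrt{d/2}$. Hence $\mathrm{sc}(\mu)\ge d-g\sqrt{d/2}+g^2\ge7g^2/8$. ∎

The score is an affine combination of entropies. Indeed, for an independent uniform bit $U\in\{0,1\}$,
$$\mathbb E_\mu L_\mu=\ell\ln2-\sum_{i\in I}\big(H(X_{\le i})-H(X_{<i})\big),\qquad \mathbb E_\mu A=\frac{H(A,AU)-H(A)}{\ln2}.\tag{2}$$
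On a Yes instance, $\mathrm{sc}(R)\le-g^2$. By continuity of entropy, $\mathrm{sc}(S)<0$ for large $n$ whenever $S$ is within statistical distance $M^{-3}$ of $R$.

Thus the score of a statistical simulator decides the problem. A differential simulator can have a large score on a Yes instance, so we must repair it first.

## 6 Reweighting the Simulator

Assume that the protocol has bounded privacy loss. Apply Definition 3.3 with parameter $t-\ln2$ to the events below. After replacing $B$ by $4B$ and $\delta$ by $2\delta$, we get on Yes instances
$$\Pr_S[S>e^tR],\ \ \Pr_R[R>e^tS]\ \le\ Be^{-t/B}+\delta\qquad(t\ge0).\tag{3}$$

Expectations and norms are now taken under $S$, with $\mathcal F_i=\sigma(X_{\le i})$. Put
$$W=L_S+g\Big(\frac{c+s}2-A\Big).$$
A positive weight $D$ defines the law $\mu_D=DS/\mathbb ED$. Its conditional probabilities are $S(X_i\mid X_{<i})D_i/D_{i-1}$, so $L_{\mu_D}=L_S+\Phi_{\ln}(D)$. Our objective is
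$$J(D)=\mathbb E\big[D\,(W+\Phi_{\ln}(D))\big]=\mathbb E[D]\cdot\mathrm{sc}(\mu_D).$$

**Theorem 6.1 (Completeness).** There are integer constants $\Lambda,B_0$ such that on every sufficiently long Yes instance:

(a) some $D^*$ with values in $[1/\Lambda,\Lambda]$ has $J(D^*)\le0$;

(b) $\|W\|_j\le B_0\,j+M\delta^{1/j}$ for every integer $j\ge1$.

*Proof.* (a) Let $\Lambda\ge2$, let $D^*$ be $R/S$ clipped to $[1/\Lambda,\Lambda]$, and let $m=D^*S$. By (3),
$$\sum_X|m-R|\le1/\Lambda+B\Lambda^{-1/B}+\delta .$$
Let $R'$ mix $R$ with the execution of the uniformly random prover, giving the latter weight $1/\Lambda$. Then $R'\ge(1-1/\Lambda)R$, and $R'\ge2^{-M}/\Lambda$ on valid views. Wherever $m>R$ we have $m=S/\Lambda$. Therefore
$$\sum_X m\ln\frac m{R'}\le-\ln\Big(1-\frac1\Lambda\Big)+\frac1\Lambda\,\mathbb E\ln_+\frac S{R'} .$$
Integrating (3) up to $M+\ln\Lambda$ bounds the last expectation by $1+B^2+\delta(M+\ln\Lambda)$.

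Taking $\Lambda$ large and then $n$ large therefore makes both $\mathrm{KL}(\mu_{D^*}\|R')$ and the distance from $\mu_{D^*}$ to $R$ as small as we wish. Lemma 5.1(b) and $\mathbb E_RA\ge c$ then give $\mathrm{sc}(\mu_{D^*})\le0$.

(b) Since $\mathbb Ee^{-L_S}\le1$, we have $\Pr[L_S<-t]\le e^{-t}$. For the upper tail, (1) gives
$$\mathbb E\frac R{S^\sharp}=\sum_{X\in\operatorname{supp}S}\ \prod_{i\in I}S(X_i\mid X_{<i})\prod_{i\notin I}P(X_i\mid X_{<i})\le1 .$$
If $L_S>2t$, then $S>e^tR$ or $R>e^tS^\sharp$. Hence $\Pr[L_S>2t]\le Be^{-t/B}+\delta+e^{-t}$. Also $L_S\le M$ always. Integrating the two tails proves the claim. ∎

Fix this $\Lambda$, and put $\nu=g^2/(2\Lambda)$.

**Theorem 6.2 (Soundness).** On a No instance, $J(D)\ge\nu$ for every $D$ with values in $[1/\Lambda,\Lambda]$.

*Proof.* Combine Lemma 5.1(c) with $\mathbb ED\ge1/\Lambda$. ∎

We minimize $J$ by the following procedure. It only defines random variables, and no party runs it. Here $\mathrm{clip}$ is the projection onto $[1/\Lambda,\Lambda]$.

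> **Algorithm 1: Reweighting.** Parameters: step size $\eta$, number of steps $T$.
>
> 1. Set $D^{(0)}=1$.
> 2. For $r=0,\dots,T-1$, set $G^{(r)}=W+\Phi_{\ln}(D^{(r)})$ and $D^{(r+1)}=\mathrm{clip}(D^{(r)}-\eta G^{(r)})$.
> 3. Return $\bar J=\frac1T\sum_{r<T}\mathbb E[D^{(r)}G^{(r)}]$.

**Lemma 6.3.** For suitable constants $\eta,T$, we have $\bar J\le\nu/4$ on sufficiently long Yes instances and $\bar J\ge\nu$ on No instances.

*Proof.* The output is the average of the values $J(D^{(r)})$, so the No case follows from Theorem 6.2.

In the Yes case, Theorem 6.1(b) and Lemma 4.2(a) bound $\|G^{(r)}\|_2$ by a constant $\Gamma$ independent of $\eta$ and $T$. Writing $\mu^*=\mu_{D^*}$, we have
$$J(D^*)-\mathbb E[D^*G^{(r)}]=\mathbb E[D^*]\cdot\mathbb E_{\mu^*}\big[L_{\mu^*}-L_{\mu_{D^{(r)}}}\big]\ge0,$$
because the last expectation is a sum of conditional divergences. Clipping does not increase the distance to $D^*$, so
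$$J(D^{(r)})-J(D^*)\le\mathbb E[(D^{(r)}-D^*)G^{(r)}]\le\frac{\|D^{(r)}-D^*\|_2^2-\|D^{(r+1)}-D^*\|_2^2}{2\eta}+\frac{\eta\Gamma^2}2 .$$
Averaging gives $\bar J\le\Lambda^2/(2\eta T)+\eta\Gamma^2/2$. Take $\eta=\nu/(4\Gamma^2)$ and $T\ge4\Lambda^2/(\eta\nu)$. ∎

We next remove the logarithms and the clipping. A *term* is a fixed finite expression built from $W$ and rational constants using sums, products, $\mathbb E$, and the operators $\Phi_k$. By induction, Hölder's inequality and Lemma 4.2(b), for each term $\Psi$ and each $p$ there are constants $C,q$ with
$$\|\Psi(W)\|_p\le C(1+\|W\|_q)^q,\qquad
\|\Psi(W)-\Psi(W')\|_p\le C(1+\|W\|_q+\|W'\|_q)^q\,\|W-W'\|_q .\tag{4}$$

Algorithm 1 makes sense in any *setting*, meaning a finite filtered probability space with a set $I$ and a variable $W$. Call a setting *$q$-tame* if $\|W\|_j\le(B_0+2)j$ for all even $j\le q$.

**Theorem 6.4.** There are a term $\Psi$ and a constant $q$ such that $|\bar J-\mathbb E\Psi|\le\nu/8$ in every $q$-tame setting.

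*Proof.* A *rule* $Z$ assigns a random variable to each setting. Define the possibly infinite seminorms
$$[Z]_p=\lim_{q\to\infty}\ \sup_{q\text{-tame settings}}\|Z\|_p .$$
The limit exists because the supremum is nonincreasing in $q$. We have $[W]_p=O(p)$, so by (4) every term has finite seminorms.

Call $Z$ *approximable* if for every $p$ and $\xi>0$ some term $\Psi$ has $[Z-\Psi]_p<\xi$. By Hölder's inequality and Lemma 4.2(b), approximable rules are closed under real linear combinations, products, $\mathbb E$ and each $\Phi_k$. We need two further closure properties.

*Logarithms.* Let $D$ be approximable with values in $[1/\Lambda,\Lambda]$. Choose a polynomial $Q$ whose first two derivatives are uniformly close to those of $\ln$ on this interval. By Lemma 4.2(a), $[\Phi_{\ln}(D)-\Phi_Q(D)]_p$ can be made arbitrarily small. So $\Phi_{\ln}(D)$ is approximable. The same lemma gives $[\Phi_{\ln}(D)]_p=O(p)$.

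*Clipping.* Let $Z$ be approximable with $[Z]_j\le Cj$ for all integers $j\ge1$. Given $p$ and $\xi$, apply Theorem 4.3 to $\mathrm{clip}$ with $a=1/(2epC)$, obtaining $Q$. For some finite $N$,
$$|\mathrm{clip}(z)-Q(z)|^p\le2\xi^p\sum_{j=0}^N\frac{(pa|z|)^j}{j!}\qquad\text{for all }z .$$
Indeed, the left side grows polynomially, so one fixed summand dominates it outside a compact interval. On that interval the partial sums converge uniformly to $e^{pa|z|}$. Using $j^j/j!\le e^j$, we get
$$[\mathrm{clip}(Z)-Q(Z)]_p^p\le2\xi^p\sum_j(epaC)^j\le4\xi^p .$$
Thus $\mathrm{clip}(Z)$ is approximable.

Now suppose $D^{(r)}$ is approximable. Then so is $D^{(r)}-\eta G^{(r)}$, and its $j$-th seminorm is $O(j)$. Hence $D^{(r+1)}$ is approximable. By induction, $\bar J$ is approximable. Choose $\Psi$ with $[\bar J-\Psi]_1<\nu/8$, and then choose $q$ large enough. ∎

## 7 Nested Expectations from Entropies

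Let a sampler produce an outcome $\omega$ and a sequence of observations $Y_1,Y_2,\dots$ determined by $\omega$. A *basic function* is a function of $\omega$ with rational values in $[-1,1]$, given by a circuit. A *nested monomial* is built from basic functions by products and conditional expectations $\mathbb E[\,\cdot\mid Y_{\le j}]$.

**Theorem 7.1.** For nested monomials with a constant number of operations, the expectation is an entropy-computable function of the sampler and the monomial.

The difficulty is that an entropy refers to a single level of conditioning. We remove levels one at a time with the following randomized map. It uses one sample $y$ and needs no knowledge of the distribution of $y$.

> **Algorithm 2: Merging two levels.** Input: $y\in\{0,1\}^m$. Parameters: $k\ge2$ and a rational $\tau\in[2^{-m},1/(2k)]$.
>
> 1. For each $i\in[k]$, independently draw $\alpha_i$ log-uniformly from $[2^{-3m},1]$. Discretize it to a multiple of $2^{-4m}$, with relative error $O(2^{-m})$.
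> 2. Draw a hidden label $\iota$ that equals each $i\in[k]$ with probability $\tau$, and is $0$ otherwise.
> 3. Independently draw sets $H_i\subseteq\{0,1\}^m$, where membership in $H_i$ is pairwise independent with probability $\alpha_i$. If $\iota=i$, condition $H_i$ on containing $y$.
> 4. Draw $r_{ij}\in\{0,1\}^m$ for $i,j\in[k]$, uniformly subject to $\bigoplus_jr_{ij}=0$ for each $i$.
> 5. Output the observation $O=(\alpha,H,r)$ and the multipliers $\chi_{ij}=\mathbf 1[\iota=i]\,(-1)^{\langle r_{ij},y\rangle}$.

In step 3, $H_i$ is described by a random affine map over $\mathrm{GF}(2^{4m})$, and consists of the points mapped to the first $\alpha_i2^{4m}$ field elements. The conditioning is done by choosing the image of $y$ first.

**Lemma 7.2.** Let $y$ have a law $p$ whose nonzero probabilities are at least $2^{-m}$. For any functions $\theta_{ij}$ with values in $[-1,1]$,
$$\mathbb E\prod_{i,j}\mathbb E[\chi_{ij}\theta_{ij}(y)\mid O]=\kappa\Big(\prod_i\mathbb E\prod_j\theta_{ij}(y)\pm O_k(\sqrt\tau)\Big),$$
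where
$$\kappa=\Big(\frac{\tau}{3m\ln2}\Big)^k\frac{((k-2)!)^{k+1}}{(k^2-2)!}$$
does not depend on $p$.

*Proof.* Let $\mathbb E_0$ refer to the law of $O$ given $\iota=0$. Relative to that law, $O$ has density
$$Z=1-k\tau+\sum_i\tau\,p(H_i)/\alpha_i .$$
By Bayes' rule,
$$\mathbb E[\chi_{ij}\theta_{ij}\mid O]=\frac1Z\sum_{y\in H_i}\frac{\tau p(y)}{\alpha_i}(-1)^{\langle r_{ij},y\rangle}\theta_{ij}(y).$$
Multiply these $k^2$ sums and average over $r$. A product survives only if, for each $i$, its $k$ factors use the same point $y_i$.

Put $x_i=\tau p(y_i)/\alpha_i$. The event $y_i\in H_i$ has probability $\alpha_i$, and $\alpha_ix_i=\tau p(y_i)$. The left side of the lemma therefore equals
$$\tau^k\ \mathop{\mathbb E}_{y_1,\dots,y_k\sim p}\Big[\prod_{i,j}\theta_{ij}(y_i)\cdot\mathbb E_\alpha\Big(\prod_ix_i^{k-1}\cdot\mathbb E_0\big[Z^{1-k^2}\,\big|\,\alpha,\ y_i\in H_i\ \forall i\big]\Big)\Big],\tag{5}$$
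with the $y_i$ independent. We show that the weight $\mathbb E_\alpha(\cdots)$ is nearly the same for all $y_1,\dots,y_k$.

Under the inner conditioning, $Z=1+\sum_ix_i+\xi$, where $\xi\ge-k\tau$. Pairwise independence gives $\mathbb E\xi\le0$. The pointwise bound and Jensen's inequality show that the inner expectation is $(1+O_k(\tau))(1+\sum_ix_i)^{1-k^2}$.

Write $z_i=\ln x_i$ and
$$F(z)=\frac{\prod_ix_i^{k-1}}{(1+\sum_ix_i)^{k^2-1}}.$$
The partial derivatives of $\ln F$ are at most $k^2$ in absolute value. So ignoring the discretization of $\alpha$ costs a factor $1\pm O_k(\tau)$. The $z_i$ are then independent and uniform on intervals of length $3m\ln2$. Each interval contains $[\ln\tau,\ln(1/\tau)]$, because $\tau,p(y_i)\ge2^{-m}$.

With $u=\max(0,z_1,\dots,z_k)$, we have
$$F(z)\le\exp\Big(-(k-1)\Big(u+\sum_i(u-z_i)\Big)\Big)\le e^{-\|z\|_\infty}.$$
Hence $\mathbb E_\alpha F=(3m\ln2)^{-k}\big(\int_{\mathbb R^k}F\pm O_k(\sqrt\tau)\big)$. The integral is the Dirichlet integral $\Gamma(k-1)^{k+1}/\Gamma(k^2-1)$. Substituting in (5) proves the lemma. ∎

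*Proof of Theorem 7.1.* Group the observations so that only $d=O(1)$ levels remain, allowing empty observations. Let $\mathcal T_{d+1}$ be the set of basic functions. Let $\mathcal T_j$ consist of the products of variables $\mathbb E[U\mid Y_{\le j}]$ with $U\in\mathcal T_{j+1}$.

If $U_j\in\mathcal T_j$ for each $j$, then downward induction and the tower rule give $\mathbb E[U_{j+1}\cdots U_{d+1}\mid Y_{\le j}]\in\mathcal T_j$. It follows that every nested monomial has the form $U_1\cdots U_{d+1}$, and that its expectation is $\mathbb EU$ for some $U\in\mathcal T_1$. Pad with factors equal to $1$ so that every product has the same even number $k$ of factors. We induct on $d$.

*Base case.* For $d=1$ we need $\mathbb E\prod_i\theta_i$, where $\theta_i=\mathbb E[\varphi_i\mid Y_1]$ and each $\varphi_i$ is basic. For $\sigma\in\{\pm1\}^k$, sample a sign $V_\sigma$ with mean $\tau\sum_i\sigma_i\varphi_i(\omega)$. A sign with mean $z$ has entropy $\ln2-\sum_{j=2,4,\dots}z^j/(j(j-1))$. Consequently,
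$$2^{-k}\sum_\sigma\Big(\prod_i\sigma_i\Big)\big(H(V_\sigma,Y_1)-H(Y_1)\big)=-(k-2)!\,\tau^k\,\mathbb E\prod_i\theta_i+O_k(\tau^{k+2}).$$
Take $\tau$ inverse polynomial and divide.

*Inductive step.* Let $d\ge2$. Each of the $k^{d-2}$ subexpressions in $\mathcal T_{d-1}$ has the form
$$U=\prod_i\mathbb E\Big[\prod_j\mathbb E[\varphi_{ij}\mid Y_{\le d}]\ \Big|\ Y_{<d}\Big].$$
Run Algorithm 2 once on $y=Y_d$, with fresh coins and with $m$ at least the size of the sampler. Replace each such $U$ by
$$U'=\prod_{i,j}\mathbb E[\chi_{ij}\varphi_{ij}\mid Y_{<d},O].$$
Lemma 7.2, applied conditionally on $Y_{<d}$, gives $\mathbb E[U'\mid Y_{<d}]=\kappa(U\pm O_k(\sqrt\tau))$ pointwise.

The rest of the expression uses $U$ only through $\mathbb E[U\mid Y_{\le d-2}]$. So the new expectation, divided by $\kappa^{k^{d-2}}$, is within $O_{k,d}(\sqrt\tau)$ of the old one. The new expression has the $d-1$ levels $Y_1,\dots,Y_{d-2},(Y_{d-1},O)$. For inverse-polynomial $\tau$, the factor $\kappa$ is inverse polynomial, so the inductive hypothesis applies. ∎

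## 8 Application to Differential Zero Knowledge

**Theorem 8.1.** Let $0\le s<c\le1$ be constants. Every promise problem that has an interactive proof with completeness $c$, soundness $s$ and bounded privacy loss is in SZK. In particular, this holds for $(\varepsilon,\delta)$-DZK proofs with any constant $\varepsilon$ and negligible $\delta$.

The remaining obstacle is that $W$ itself contains logarithms of conditional probabilities. We remove them by revealing each verifier bit slowly.

**Lemma 8.2.** For every term $\Psi$, the function $x\mapsto\mathbb E\Psi(W)$ is entropy-computable. No promise on $x$ is needed.

*Proof.* Let $u$ be a large polynomial, $\gamma=u^{-2}$ and $K=u^5$. Just before each $X_i$ with $i\in I$, reveal signs $Z_{i1},\dots,Z_{iK}$ one at a time. Given $X$, these signs are independent and $Z_{ij}$ has mean $\gamma X_i$. Conditional expectations of functions of $X$ at the original times are unchanged, so $\Psi(W)$ is unchanged.

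Let $\theta_{ij}$ be the conditional mean of $X_i$ just before $Z_{ij}$ is revealed. Let $e^{-\rho_i}$ be the conditional probability of the actual value of $X_i$ just after $Z_{iK}$. Computing the conditional probability of $(Z_{i1},\dots,Z_{iK},X_i)$ in two orders gives
$$\ln S(X_i\mid X_{<i})=\sum_j\ln\frac{1+\gamma\theta_{ij}Z_{ij}}{1+\gamma X_iZ_{ij}}-\rho_i .$$
Define
$$\widehat W=\ell\ln2+g\Big(\frac{c+s}2-A\Big)+\sum_{i\in I}\sum_{j\le K}\Big(\gamma Z_{ij}(\theta_{ij}-X_i)+\frac{\gamma^2}2(1-\theta_{ij}^2)\Big).$$
Taylor's theorem gives $|W-\widehat W|\le2MK\gamma^3+\sum_i\rho_i$, and $K\gamma^3=1/u$.

The negative log-probability of a bit exceeds $t$ with probability at most $2e^{-t}$. Thus each $\rho_i$ has bounded moments of every fixed order, and $\|W\|_q=O_q(M)$. The majority of the $Z_{ij}$ predicts $X_i$ with error at most $e^{-u/2}$, so Fano's inequality gives $\mathbb E\rho_i=e^{-\Omega(u)}$. Since $\mathbb E\rho_i^q\le(\mathbb E\rho_i\cdot\mathbb E\rho_i^{2q-1})^{1/2}$, we obtain $\|W-\widehat W\|_q=O_q(M/u)$.

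By (4), a polynomial $u$ brings $\mathbb E\Psi(\widehat W)$ within any desired inverse polynomial of $\mathbb E\Psi(W)$. Finally, $\Psi(\widehat W)$ expands into polynomially many nested monomials for the refined sequence of observations. Each has a constant number of operations and a polynomially bounded coefficient. Apply Theorem 7.1. ∎

*Proof of Theorem 8.1.* Take $\Psi$ and $q$ from Theorem 6.4. They do not depend on the input.

On a sufficiently long Yes instance, Theorem 6.1(b) gives
$$\mathbb EW^j\le((B_0+1)j)^j\quad\text{for all even }j\le q .$$
The setting is therefore $q$-tame, and Lemma 6.3 gives $\mathbb E\Psi\le3\nu/8$.

On a No instance there are two cases. If the setting is not $q$-tame, then $\mathbb EW^j>((B_0+2)j)^j$ for some even $j\le q$. If it is $q$-tame, then $\mathbb E\Psi\ge\bar J-\nu/8\ge7\nu/8$.

All these quantities are entropy-computable by Lemma 8.2. Apply Proposition 4.1, hard-wiring the finitely many short inputs. ∎

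Since $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$ [For89, AH91], no NP-complete problem has such a proof unless the polynomial hierarchy collapses [BHZ87]. For problems in NP, the resulting SZK proof can be given a prover that is efficient given a witness [NV06].

## 9 On the Cost of Removing the Privacy Loss

The reduction above uses the verifier and the simulator only as subroutines. We now show that its two limitations are necessary for relativizing arguments. In this section $c=2/3$ and $s=1/3$.

**Theorem 9.1.**

(a) For every constant $a$ there are a constant $\varepsilon$ and an oracle relative to which the following holds. Some language has an $(\varepsilon,0)$-DZK proof whose verifier and simulator run in time $\tilde O(n)$, but has no SZK proof in which both run in time $O(n^a)$.

(b) For every polynomial-time computable $\varepsilon(n)\to\infty$, there is an oracle relative to which some language outside SZK has an $(\varepsilon(n),0)$-DZK proof.

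We hide a statistic of degree greater than $k$ in the oracle, and show that entropies detect it only at order $n^{-k}$. Throughout, $1\le k\le\log n$ and $K=2^n$.

**Blocks.** For $\theta\in[0,1]$, a random *block* is a distribution $\pi$ on pairs $(w,b)\in\{0,1\}^{4n}\times\{0,1\}$, made of independent cells.

- For each $r\in[n]$ there are $2^r$ *active* cells, each of mass $2^{-r}/(2n)$. There are also $n2^n$ *filler* cells, each of mass $2^{-n}/(2n)$.
- Every cell receives a uniform name $w$.
- With probability $\theta$, an active cell is *fixed*: it draws a uniform bit $b$ and puts all its mass on $(w,b)$. Every other cell splits its mass evenly between $(w,0)$ and $(w,1)$.

For every $\theta$, the mean of $\pi$ is the uniform distribution.

**Priors.** Let $\theta=j/(2k)$, where $j\sim\mathrm{Bin}(2k,1/2)$ is conditioned on its parity. The two resulting priors $\mathcal P_0,\mathcal P_1$ have equal moments up to degree $2k-1\ge k$. Summing by parts twice gives
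$$\Big|\sum_j(-1)^j\binom{2k}j(j-k)_+\Big|=\binom{2k-2}{k-1}\ge\frac{4^{k-1}}{2k-1}.$$
So their values of $\mathbb E(\theta-\frac12)_+$ differ by at least $1/(8k^2)$. Let $\mathcal P_1$ be the prior with the larger value.

**Oracles.** To sample $f\sim\mathcal O_i$, draw $K^2$ independent blocks $\pi_y$, each with its own $\theta\sim\mathcal P_i$. For each point $x\in\{0,1\}^{8n}$ independently, let $f(x)=(y,w,b)$, with $y$ uniform and $(w,b)\sim\pi_y$.

**Lemma 9.2.** Let $U\ge0$ be a function of $(w,b)$ with average $\bar U$. The expectations of $e^{-\langle\pi,U\rangle}$ under the two priors differ by at most $(n-1)^{-k}\bar U$.

*Proof.* For uniform $(w,b)$, let $V_0=(U(w,0)+U(w,1))/(4n)$ and $V_1=U(w,b)/(2n)$. Put $\lambda_i(m)=m\,\mathbb E(1-e^{-V_i/m})$. Subadditivity and concavity of $1-e^{-v}$ give
$$\lambda_0(m/2)\le\lambda_1(m)\le\lambda_0(m).$$
Thus the numbers $d_r=\lambda_0(2^r)-\lambda_1(2^r)$ are nonnegative. By telescoping, their sum is at most $\lambda:=\lambda_0(2^n)\le\bar U$. Independence of the cells gives
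$$\mathbb E[e^{-\langle\pi,U\rangle}\mid\theta]=\Big(1-\frac\lambda{2^n}\Big)^{n2^n}\prod_{r=1}^n\Big(1-\frac{\lambda_0(2^r)}{2^r}+\frac{\theta d_r}{2^r}\Big)^{2^r}.$$
The coefficient of $\theta^j$ lies in $[0,e^{-n\lambda}\lambda^j/j!]$. Degrees up to $k$ contribute equally under both priors. The remaining coefficients sum to at most $\lambda\cdot\lambda^ke^{-(n-1)\lambda}/k!\le\lambda(n-1)^{-k}$. ∎

**Lemma 9.3.** Let an oracle algorithm $C$ use at most $T\ge n$ coins, queries and output bits. Then
$$\big|\mathbb E_{\mathcal O_0}H(C^f)-\mathbb E_{\mathcal O_1}H(C^f)\big|=O(T^3\beta),\qquad\text{where }\beta=(n-1)^{-k}+12/\sqrt K .$$

*Proof.* We may assume $T\le K/2$. Divide the blocks into $K$ groups of $K$, and switch the prior one group at a time.

Fix a group. Condition on the set $\mathcal Z$ of points whose labels lie in the group, and on $f$ outside $\mathcal Z$. The group has mass exactly $1/K$, so this information is independent of its blocks. Given those blocks, the labels on $\mathcal Z$ are independent with a common law $\pi$, the uniform mixture of the $K$ blocks.

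Modify $C$ to output $\bot$ if it queries two distinct points of $\mathcal Z$. This has overall probability at most $T^2/K^2$. By Fano's inequality and concavity, it changes the expected entropy by $O(T^3/K^2)$. Each output $z$ now has probability
$$p_z=q_z+\sum_{x\in\mathcal Z}w_z(x,f(x)),$$
where $q_z$ and the functions $w_z$ are nonnegative and fixed by the conditioning. The sum $\rho=\sum_{z,x}w_z(x,f(x))$ is the probability of querying $\mathcal Z$. It is also fixed by the conditioning, and $\mathbb E\rho\le T/K$.

Fix $z$ and $t>0$, and put $\xi_x=\langle\pi,1-e^{-tw_z(x,\cdot)}\rangle$. Then
$$\mathbb E[e^{-tp_z}\mid\pi]=e^{-tq_z}\prod_x(1-\xi_x)=e^{-tq_z}\,e^{-\sum_x\xi_x}\prod_x\psi(\xi_x),$$
where $\psi(v)=(1-v)e^v\in[0,1]$.

The mean $\bar\xi_x$ is the same under both priors. Since $\xi_x$ averages $K$ independent variables in $[0,1]$, its variance is at most $\bar\xi_x/K$. From $|\psi'(v)|\le ev$ we get
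$$\mathbb E|\psi(\xi_x)-\psi(\bar\xi_x)|\le e\big(\bar\xi_x\,\mathbb E|\xi_x-\bar\xi_x|+\operatorname{Var}\xi_x\big)\le6\bar\xi_x/\sqrt K .$$
Replace each $\psi(\xi_x)$ by $\psi(\bar\xi_x)$ at this cost. The remaining random factor $e^{-\sum_x\xi_x}$ is a product over independent blocks, and Lemma 9.2 applies to each. Hence the two values of $\mathbb Ee^{-tp_z}$ differ by at most $\beta\sum_x\bar\xi_x$.

Let $\Delta(t)$ be the difference between the two expectations of $\sum_z(1-e^{-tp_z})$. Summing over $z$ gives $|\Delta(t)|\le\beta\rho t$. Also $|\Delta(t)|\le\min(t^2,2^T)$, since the sum lies in $[t-t^2/2,t]$ and has at most $2^T$ nonzero summands.

For $p\ge0$, integration by parts and Frullani's integral give
$$-p\ln p=\int_0^\infty\big(1-e^{-tp}-p(1-e^{-t})\big)\frac{dt}{t^2}.$$
So the expected entropies differ by at most $\int_0^\infty|\Delta(t)|\,t^{-2}dt$. Splitting the integral at $K^{-2}$ and $2^TK^2$ bounds it by $2K^{-2}+O(\beta\rho T)$. Average over the conditioning and add over the $K$ groups. ∎

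The following game does distinguish the two distributions.

> **Algorithm 3: Pass or play.**
>
> 1. The verifier reads $(y,w,b)=f(x)$ at a uniform point $x$, and sends $y$.
> 2. If the prover says *pass*, it wins with probability $5/8$.
> 3. If the prover says *play*, the verifier sends $w$. The prover wins if it then guesses $b$.

*Proof of Theorem 9.1.* If $\hat\pi$ is the empirical distribution of the labels of $f$, the value of the game is
$$\sum_y\max\Big\{\tfrac58\hat\pi(y),\ \sum_w\max_b\hat\pi(y,w,b)\Big\}.$$
This is $1$-Lipschitz in $\hat\pi$ for the $\ell_1$ norm. There are $2^{6n+1}$ labels and $2^{8n}$ points, so $\hat\pi$ has expected distance $O(2^{-n})$ from the mixture of the blocks.

Within one block, the names are distinct except with probability $2^{-\Omega(n)}$. The mass of fixed cells has mean $\theta/2$ and variance at most $1/(4n^2)$. Playing therefore wins with probability $\frac12+\frac\theta4$, up to an expected error $O(1/n)$. Put
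$$v_i=\tfrac58+\tfrac14\mathbb E_{\mathcal P_i}(\theta-\tfrac12)_+,\qquad\text{so that}\quad v_1-v_0\ge\frac1{32k^2}.$$
Say that $f$ has *type $i$* if its value is within $1/(100k^2)$ of $v_i$. By Hoeffding's inequality over the blocks and Markov's inequality for $\hat\pi$, a draw from $\mathcal O_i$ has type $i$ except with probability $2^{-\Omega(n)}$.

Our oracle contains a function $f_n$ of type 0 or 1 for each large $n$. The language is $\{1^n:f_n\text{ has type }1\}$. Repeating the game $O(k^4)$ times in sequence decides it with error $1/10$. The prover sends $O(k^4)$ bits, so Lemma 3.4 with $\zeta=1/10$ gives an $(O(k^4),0)$-DZK proof. For (a), take $k$ to be a sufficiently large constant depending on $a$. For (b), let $k(n)\to\infty$ slowly enough that the privacy loss is at most $\varepsilon(n)$.

It remains to choose the functions $f_n$. Consider a candidate verifier and simulator with running time $T(n)\ge n$, where $T=O(n^a)$ in (a) and $T$ is any polynomial in (b). Fix the oracle at all lengths other than $n$. By (2), $\mathrm{sc}(S)$ is an affine combination, with bounded coefficients, of $T^{O(1)}$ entropies of algorithms that run in time $T^{O(1)}$. These exponents are absolute. By Lemma 9.3, the means of $\mathrm{sc}(S)$ under $\mathcal O_0$ and $\mathcal O_1$ differ by $T^{O(1)}\beta=o(1)$.

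Since $|\mathrm{sc}(S)|\le M+1$, for every large $n$ one of the following exists.

- A function $f_n$ of type 0 with $\mathrm{sc}(S)<g^2/2$. By Lemma 5.1(c), the candidate then violates soundness.
- A function $f_n$ of type 1 with $\mathrm{sc}(S)\ge0$. By the discussion after (2), no prover then achieves both completeness and simulation error $M^{-3}$.

Enumerate the clocked candidates, listing each infinitely often. At each stage, choose $n$ beyond all lengths fixed so far. Assign type-0 functions to the other unassigned lengths that are smaller than $n$ or that the candidate can query, and choose $f_n$ as above. Every candidate then fails on infinitely many inputs. ∎
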